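# Exponential Limits of Hardwired Symmetry in Group-Invariant GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for symmetric data are usually built from equivariant layers, a design expected to be at least as good as an ordinary network trained on augmented data. We prove that it can be exponentially worse. We construct groups of permutations of $d$ coordinates for which every equivariant network has a large unintended symmetry unless its width is $2^{\Omega(d)}$. This holds for any depth, activation functions and hidden representations. The threshold is exact: the extra symmetry persists until the network uses an irreducible representation of the largest possible dimension. As a consequence, there is an easily sampled invariant distribution, at Wasserstein distance $\Omega(\sqrt d)$ from white noise, that no such discriminator can tell from white noise and no such generator, flow or diffusion sampler can approximate. An ordinary 1-Lipschitz ReLU network of polynomial size separates the two distributions by $\Omega(\sqrt d)$. Using good quantum LDPC codes, we obtain a similar separation for deterministic discriminators on bounded-degree graphs and for the Lie group $SO(3)^k$. No complexity assumption is used.

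## 1 Introduction

Many data distributions are unchanged by a group $\Sigma$ of transformations. A generative adversarial network (GAN) can use this in two ways. It can train ordinary networks on randomly transformed data, or it can hardwire the symmetry by making every layer equivariant [5, 10, 12]. The usual justification for hardwiring is that invariant test functions suffice to distinguish invariant distributions [5].

Chen, Katsoulakis, Rey-Bellet and Zhu [9] gave statistical guarantees for this approach and argued that augmentation alone cannot reproduce its benefit. Their discriminator averages a ReLU network over the whole group. It needs $|\Sigma|$ passes, a cost they regard as necessary. Practical architectures for large groups avoid this cost by using small representations. The same authors ask how expressive GANs with equivariant convolutional layers are, and how to design discriminators for infinite groups. Behind both questions lies a basic one: *can an affordable equivariant network detect every difference between invariant distributions that an affordable Lipschitz network detects?*

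We show that it cannot. Let $\lambda$ be the standard Gaussian on $\mathbb R^d$. We construct a permutation group $\Sigma$ and a $\Sigma$-invariant distribution $\lambda^\flat$ such that

$$
\phi_\sharp\lambda=\phi_\sharp\lambda^\flat\quad\text{for every equivariant discriminator }\phi\text{ of width at most }|\Sigma|^{1/17}=2^{\Theta(d)}. \tag{1}
$$

Yet an ordinary 1-Lipschitz ReLU network $f$ of size $d^{O(1)}$ satisfies

$$
\mathbb E_\lambda f-\mathbb E_{\lambda^\flat}f\ \ge\ \kappa\sqrt d \tag{2}
$$

for an absolute constant $\kappa>0$. This gap is a constant fraction of the norm of a sample. A hardwired GAN with target $\lambda^\flat$ therefore reaches zero population loss by returning white noise, and more data cannot help. The cost of averaging in [9] is thus unavoidable for equivariant architectures, up to the value of the exponent. At polynomial cost, the ordinary GAN is the one that succeeds.

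The group in (1) is built for the purpose, and the failure affects every target with a density. We also treat two standard symmetries, vertex permutations of graphs and independent rotations at $k$ sites. For these we construct particular targets with an exponential separation.

Section 2 discusses earlier work, and Section 3 defines the architectures and the group. The two main theorems appear in Sections 4 and 5. Section 6 gives a small explicit instance, and Section 7 lists open problems. The remaining proofs are in Sections 8 and 9.

## 2 Related work

Statistical gains from invariance were quantified in [9, 26], without a constraint on computation. Tahmasebi and Weber [27] showed that exact symmetry can require averaging over exponentially more group elements than approximate symmetry. Our function $f$ in (2) is exactly invariant, so the obstacle here is the equivariance of the hidden layers. Discriminators of bounded size can be fooled by larger generators [2], and under cryptographic assumptions by smaller ones [8]. Identity (1) is exact and unconditional.

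The closest precedent for (1) is due to Maron, Fetaya, Segol and Lipman [21]. They showed that networks for the alternating group that use low-order tensors are invariant under the full symmetric group. However, a transposition moves a point of $[0,1]^d$ by at most $\sqrt2$, which is negligible on the scale of (2). Hume, Bamberger and Bronstein [18] study the extra symmetries of a given architecture. We find one group of extra symmetries that is shared by all architectures below the threshold and moves typical data far from their orbits.

For graphs, the classical obstruction is that of Cai, Fürer and Immerman [7], whose gadgets we use. Related arguments give exponential lower bounds for symmetric circuits [11]. Indistinguishable pairs that are far apart were constructed in [3, 22] from random parity equations, for which no efficient error-tolerant test is known. Such a test is what a separation between Lipschitz discriminators requires. We obtain one from good quantum LDPC codes, first constructed in [23], in the efficiently decodable form of [13]. The parity argument in Section 9.1 goes back to Grigoriev [15] and Schoenebeck [24]. Hopkins and Lin [17] first applied it to these codes, to prove sum-of-squares lower bounds.

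Our group is an analogue of the polynomial sequences in a Heisenberg group [19]. The rank statistic behind (2) is modeled on Welch–Berlekamp decoding [28] and is made continuous by the Lovász extension [20]. Algebraic decoding was used to beat low-degree tests in [6, 16].

## 3 Background and problem setup

### 3.1 Integral probability metrics and symmetrization

For a class $\mathcal D$ of functions, let
$$d_{\mathcal D}(\nu,\mu)=\sup_{\phi\in\mathcal D}(\mathbb E_\nu\phi-\mathbb E_\mu\phi).$$
The class of all 1-Lipschitz functions for the Euclidean norm gives the Wasserstein distance $\mathcal W_1$.

Let a compact group $\Sigma$ act orthogonally, and let $\sigma$ be Haar distributed. As in [5, 9], put $S_\Sigma[\phi](x)=\mathbb E\phi(\sigma x)$, and let $S^\Sigma[\mu]$ be the law of $\sigma x$ for $x\sim\mu$. If $\widehat\mu_n$ is the empirical measure of $n$ samples, then $S^\Sigma[\widehat\mu_n]$ is the fully augmented training set.

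### 3.2 Network architectures

An *ordinary network* is a feed-forward ReLU network. Its size is its number of weights. A *feature space* is a finite-dimensional real orthogonal representation of $\Sigma$.

**Definition 1 (Hardwired network).** A hardwired network computes a finite list of features, each lying in a feature space. The list begins with the inputs. Each later feature is obtained by one of the following:

1. an equivariant affine map of the direct sum of earlier features;
2. an equivariant bilinear map of two earlier features;
3. a pointwise map $(y_p)_{p\in\Lambda}\mapsto(\psi(y_p))_{p\in\Lambda}$ of an earlier feature, where $\Lambda$ is a finite set permuted by $\Sigma$ and $\psi:\mathbb R^m\to\mathbb R^{m'}$ is any Borel function.

The inputs may include independent noise vectors. Each is standard Gaussian in a feature space, or has i.i.d. entries indexed by a finite $\Sigma$-set. A network without noise is *deterministic*. A *discriminator* maps one data point to a scalar on which $\Sigma$ acts trivially. A *generator* maps noise to the data space.

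The definition covers group convolutions, steerable layers with gated or norm nonlinearities, Clebsch–Gordan products, attention and higher-order graph networks. It covers max pooling, since power sums determine a multiset. Discretized flows and diffusion samplers with hardwired vector fields are hardwired generators.

**Definition 2 (Bandwidth).** The bandwidth of a hardwired network is the largest dimension of an irreducible subrepresentation of any of its feature spaces. We write $D(\Sigma)$ for the largest dimension of a real irreducible representation of a finite group $\Sigma$.

Bandwidth is at most width. A bound on bandwidth leaves the depth and the number of channels unrestricted. The averaged discriminator $S_\Sigma[\phi]$ of [9] is hardwired, with $\Lambda=\Sigma$ and bandwidth $D(\Sigma)$.

### 3.3 A group of polynomial shears

Fix $q=2^{12}$ and $\mathbb F=\mathbb F_q$. There are smooth projective geometrically irreducible curves over $\mathbb F$ of genus $g\to\infty$ with $(63+o(1))g$ rational points [14]. Take one with $g\ge2$ large. Fix a rational point $P_\infty$ and a set $T$ of $N=60g$ other rational points.

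Let $R$ be the ring of rational functions on the curve with no pole outside $P_\infty$. Let $\deg a$ be the order of the pole of $a$, and let $L_m=\{a\in R:\deg a\le m\}$, including $0$. We use three standard facts [25].

- **(R1)** For nonzero $a,b\in R$, we have $\deg a\ge0$ and $\deg(ab)=\deg a+\deg b$, and $a$ has at most $\deg a$ zeros in $T$.
- **(R2)** $\dim L_m=m+1-g$ for $m\ge2g$.
- **(R3)** Every function $T\to\mathbb F$ is the restriction of an element of $R$.

Put $\Omega=T\times\mathbb F^2$ and $d=|\Omega|=Nq^2$. We view $x\in\mathbb R^\Omega$ as a video of $N$ frames, each with $q\times q$ pixels. Let $\Sigma$ consist of the permutations

$$
\sigma_{a,b,c}(t,u,v)=\big(t,\ u+a(t),\ v+b(t)u+c(t)\big),\qquad a\in L_{2g},\ b\in L_{8g},\ c\in L_{10g}.
$$

They form a group, because

$$
\sigma_{a,b,c}\,\sigma_{a',b',c'}=\sigma_{a+a',\,b+b',\,c+c'+ba'}. \tag{3}
$$

By (R1), distinct parameters give distinct permutations. Hence $|\Sigma|=q^{17g+3}$ by (R2).

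For $h\in\mathbb F^T$, define the *frame shift*
$$\tau_h(t,u,v)=(t,u,v+h(t)).$$
All frame shifts commute with $\Sigma$. There are $q^{60g}$ of them, and only the $q^{9g+1}$ shifts $\tau_c=\sigma_{0,0,c}$ belong to $\Sigma$.

### 3.4 Notation

The letters $\kappa$ and $C$ denote positive absolute constants. For binary vectors, $|y|$ is the Hamming weight and $\operatorname{dist}$ is the Hamming distance. We write $r_+=\max(r,0)$, and $\mathbf 1[x>\theta]$ for the indicator vector of the coordinates of $x$ that exceed $\theta$.

## 4 Target distributions with a density

In this section $\Sigma$ is the group of Section 3.3. The first two lemmas, proved in Section 8, show that small representations cannot distinguish arbitrary frame shifts from group elements.

**Lemma 1 (Small representations).** Every real irreducible representation $U$ of $\Sigma$ has dimension at most $q^{g+1}$. If $\dim U<q^{g+1}$, then there is a nonzero $a_U\in L_{2g}$ such that $\tau_c$ acts trivially on $U$ for all $c\in L_{8g}\cap a_UR$.

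**Lemma 2 (Unintended symmetry).** Let $\phi$ be a hardwired network of bandwidth less than $q^{g+1}$, and let $h\in\mathbb F^T$. If $\phi$ is a discriminator, then $\phi(\tau_hx)$ and $\phi(x)$ have the same law for every $x$. If $\phi$ is a generator, then its output law is $\tau_h$-invariant.

The next two lemmas provide the ordinary discriminator.

**Lemma 3 (From circuits to Lipschitz networks).** Let $F:\{0,1\}^s\to\mathbb Z_{\ge0}$ be computed in binary by a Boolean circuit of size $S$. Suppose that flipping one input bit changes $F$ by at most $\ell$. Then
$$
\overline F(x)=\int_0^1F(\mathbf 1[x>\theta])\,d\theta
$$
is computed exactly on $\mathbb R^s$ by an ordinary network of size $(s+S)^{O(1)}$, and
$$|\overline F(x)-\overline F(x')|\le\ell\|x-x'\|_1.$$
If also $F(y)=0$ whenever $|y|\ge K$, for an integer $K$, then $\overline F$ is $\ell\sqrt K$-Lipschitz for the Euclidean norm.

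Let $(u_t,v_t)$ be the position of the largest entry in frame $t$ of $x$, with ties broken by a fixed order. The *margin* $m_t$ is that entry minus the second largest. Let $\operatorname{mar}(x)$ be the minimum of $1$ and the $(N/2)$-th largest margin. Let $x^\flat$ be the frame shift of $x$ that moves each $(u_t,v_t)$ to $(u_t,0)$.

**Lemma 4 (An ordinary discriminator).** There is a bounded, $\Sigma$-invariant, 1-Lipschitz function $f$, computed by an ordinary network of size $d^{O(1)}$, such that for every $x$ and for $h$ uniform in $\mathbb F^T$,
$$
\mathbb E_hf(\tau_hx)-f(x^\flat)\ \ge\ \frac{\sqrt d}{170\,q}\,\operatorname{mar}(x).
$$

For a distribution $\mu$, let $\mu^\natural$ be the law of $\tau_hx$, and let $\mu^\flat$ be the law of $\sigma x^\flat$. Here $x\sim\mu$, and $h$ and $\sigma$ are uniform, all independent. Both laws can be sampled in polynomial time from a sample of $\mu$.

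**Theorem 1 (Main Theorem).** The groups above satisfy
$$D(\Sigma)=q^{g+1}>|\Sigma|^{1/17}\ge2^{\kappa d}.$$
Let $\lambda$ be the standard Gaussian on $\mathbb R^d$ or the uniform distribution on $[0,1]^d$. Then $\lambda^\flat$ is $\Sigma$-invariant and has a density, and the following hold.

1. The network $f$ of Lemma 4 gives $\mathcal W_1(\lambda,\lambda^\flat)\ge\mathbb E_\lambda f-\mathbb E_{\lambda^\flat}f\ge\kappa\sqrt d$.
2. Every hardwired discriminator of bandwidth less than $D(\Sigma)$ has the same output law under $\lambda$ and $\lambda^\flat$.
3. The output law $\nu$ of every hardwired generator of bandwidth less than $D(\Sigma)$ satisfies $\mathcal W_1(\nu,\lambda^\flat)\ge\kappa\sqrt d/2$.
4. For every $\Sigma$-invariant $\mu$, there is a $\Sigma$-invariant $\mu'$ such that statement 2 holds for the pair $\mu,\mu'$, while
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\ge\kappa\sqrt d\;\mathbb E_\mu\operatorname{mar}.$$

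*Proof.* We first prove the four statements with $q^{g+1}$ in place of $D(\Sigma)$.

Let $\mu$ be invariant. Then $\mu^\natural$ and $\mu^\flat$ are invariant. Their samples are obtained from a sample of $\mu$ by applying frame shifts and elements of $\Sigma$. By Lemma 2, each discriminator under consideration has the same output law under all three distributions. Lemma 4 gives
$$
\mathbb E_{\mu^\natural}f-\mathbb E_{\mu^\flat}f\ge\frac{\sqrt d}{170\,q}\,\mathbb E_\mu\operatorname{mar}.
$$
So one of $\mu^\natural$ and $\mu^\flat$ serves as $\mu'$ in statement 4.

For $\mu=\lambda$ we have $\lambda^\natural=\lambda$. The margins are i.i.d. and almost surely positive, and their law does not depend on $d$. Choose an absolute $\theta_0\in(0,1)$ with $\mathbb P(m_t<\theta_0)\le1/4$. Markov's inequality gives $\mathbb P(\operatorname{mar}\ge\theta_0)\ge1/2$. Statements 1 and 2 follow.

A uniform frame shift absorbs the shift from $x$ to $x^\flat$, so $(\lambda^\flat)^\natural=\lambda$. In particular $\lambda^\flat\le q^N\lambda$, and $\lambda^\flat$ has a density. In statement 3, Lemma 2 gives $\nu^\natural=\nu$. Averaging over isometries does not increase $\mathcal W_1$, so
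$$
\mathcal W_1(\lambda^\flat,\lambda)\le\mathcal W_1(\lambda^\flat,\nu)+\mathcal W_1\big(\nu^\natural,(\lambda^\flat)^\natural\big)\le2\,\mathcal W_1(\lambda^\flat,\nu).
$$

Finally, $f=S_\Sigma[f]$ has a hardwired implementation of bandwidth $D(\Sigma)$, and it separates $\lambda$ from $\lambda^\flat$. Hence $D(\Sigma)\ge q^{g+1}$, and Lemma 1 gives equality. The other inequalities follow from $|\Sigma|=q^{17g+3}$ and $d=60q^2g$. ∎

The theorem gives a separation in statistical risk, even for a model with one parameter.

**Corollary 1 (Hardwiring versus augmentation).** Let $\lambda$ be uniform on $[0,1]^d$. Let $x_1,\dots,x_n$ be i.i.d. from $\mu_\theta=(1-\theta)\lambda+\theta\lambda^\flat$, where $\theta\in[0,1]$.

1. Suppose an estimator $\widehat\nu$ uses the data only through the values $\phi(x_i)$ of deterministic hardwired discriminators of bandwidth less than $D(\Sigma)$. Then, for every $n$,
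$$\sup_\theta\mathbb E\,\mathcal W_1(\widehat\nu,\mu_\theta)\ge\kappa\sqrt d/2.$$
2. Let $\mathcal D$ consist of the 1-Lipschitz functions in an ordinary architecture of size $d^{O(1)}$ that contains $f$. Let $\widehat\theta$ minimize $d_{\mathcal D}(\mu_\vartheta,S^\Sigma[\widehat\mu_n])$ over $\vartheta\in[0,1]$. Then
$$\sup_\theta\mathbb E\,\mathcal W_1(\mu_{\widehat\theta},\mu_\theta)\le d^{C}/\sqrt n.$$

The first statement allows any generator class and any optimizer, since the values of the discriminators determine their parameter gradients.

**Remark 1 (Noise does not help).** Random node features remove the usual limits on graph networks [1]. Theorem 1 already allows such features. It also allows arbitrarily large Lipschitz constants.

**Remark 2 (Partial symmetry).** Suppose a deterministic discriminator $\phi$ is hardwired only for a subgroup of index $J$, with bandwidth less than $D(\Sigma)/J$. Run one copy of $\phi$ for each coset. This implements $S_\Sigma[\psi\circ\phi]$, for any bounded Borel $\psi$, using induced representations and bandwidth less than $D(\Sigma)$. Hence statement 2 also holds for $\phi$.

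## 5 Target distributions with permutation or gauge symmetry

We now consider two familiar actions.

- **Graphs.** The group $S_k$ relabels the vertices of a graph. A data point is an adjacency matrix together with a matrix of at most $k$ features per vertex.
- **Local rotations.** The group $SO(3)^k$ rotates a copy of $\mathbb R^3$ at each of $k$ sites. A data point is a list of $O(k)$ tensors of bounded order, with each tensor index attached to a site.

We use the following result of Dinur, Hsieh, Lin and Vidick.

**Lemma 5 (Good quantum LDPC codes [13]).** There are constants $\alpha\in(0,1)$ and $w\in\mathbb N$ with the following property. For infinitely many $M$, there are matrices $A$ and $H$ over $\mathbb F_2$, where $A$ has $M$ rows and $H$ has $M$ columns. Every row and column has at most $w$ ones, $HA=0$, and:

- **(C1)** $\ker H\ne\operatorname{im}A$.
- **(C2)** If $|y|\le\alpha M$, then $\operatorname{dist}(y,\operatorname{im}H^\top)\le w|A^\top y|$.
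- **(C3)** Given $He$ with $|e|\le\alpha M$, a polynomial-time algorithm returns $e'\in e+\operatorname{im}A$ with $|e'|\le w|He|$.

In the language of [13], $A$ and $H$ are the coboundary maps, (C1) is positive rate, and (C2) is small-set boundary expansion. The algorithm in (C3) is the small-set-flip decoder. Each of its steps flips a bounded number of bits and lowers the syndrome weight, which gives the bound on $|e'|$.

We take $M$ large. By adding or deleting zero columns, we may assume that $A$ has exactly $wM$ columns. Fix $\beta^*\in\ker H\setminus\operatorname{im}A$.

Given commuting involutions $\zeta_1,\dots,\zeta_{wM}\in\Sigma$, say that a vector has *charge* $s\in\mathbb F_2^{wM}$ if each $\zeta_i$ multiplies it by $(-1)^{s_i}$. Every feature space is the direct sum of its charge spaces.

**Lemma 6 (Indistinguishable orbits).** For $\beta\in\mathbb F_2^M$, suppose that
$$
x_\beta=x^{(0)}+\sum_{j=1}^M(-1)^{\beta_j}x^{(j)}, \tag{4}
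$$
where $x^{(0)}$ has charge $0$ and the charge of $x^{(j)}$ is row $j$ of $A$. Let $\phi$ be a deterministic hardwired discriminator whose feature spaces contain only charges with $|s|\le\alpha M/(2w)$. Then $\phi(x_{\beta^*})=\phi(x_0)$.

**Lemma 7 (Error-tolerant test).** Put $\ell_0=\lfloor(\alpha M-1)/w\rfloor$. There is a function $F_0:\mathbb F_2^M\to\mathbb Z_{\ge0}$, computed by a circuit of size $M^{O(1)}$, that equals $\ell_0$ on $\operatorname{im}A$ and $0$ on $\beta^*+\operatorname{im}A$. Flipping one bit changes $F_0$ by at most $w$.

**Theorem 2.** For each of the two actions and infinitely many $k$, there are invariant distributions $\nu_0,\nu_1$ with the following properties. Each is supported on one orbit in the ball of radius $C\sqrt k$.

1. Every deterministic hardwired discriminator of bandwidth at most $2^{\kappa k}$ takes the same value on the two orbits.
2. An ordinary 1-Lipschitz network $f$ of size $k^{C}$ satisfies $\mathbb E_{\nu_0}f-\mathbb E_{\nu_1}f\ge\kappa\sqrt k$.

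In the graph case, the graphs have bounded degree and binary features.

Sections 9.3 and 9.4 deduce the theorem from these lemmas. The proof of Corollary 1 applies unchanged to mixtures of $\nu_0$ and $\nu_1$, with $k$ in place of $d$.

**Remark 3 (Stability).** Move each $\nu_i$ by at most $\eta\sqrt k$ in $\mathcal W_1$, for example by smoothing. Every 1-Lipschitz discriminator from statement 1 then has gap at most $2\eta\sqrt k$. The ordinary network keeps a gap of at least $(\kappa-2\eta)\sqrt k$.

## 6 An explicit example

The curve in Section 3.3 serves to keep $q$ bounded. The unintended symmetry already appears with ordinary polynomials, at realistic sizes.

Take $T=\mathbb F=\mathbb F_{64}$ and $R=\mathbb F[t]$, so that data points are $64\times64\times64$ arrays. Allow shears with $\deg a\le7$, $\deg b\le20$ and $\deg c\le27$. The proofs of Lemmas 1 and 2 go through with $L_7,L_{20},L_{27}$ in place of $L_{2g},L_{8g},L_{10g}$. Indeed, division with remainder gives $L_{20}+aR=R$ for every nonzero $a$ of degree at most $21$. The threshold is $|L_7|=2^{48}$.

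Let $x$ and $x'$ be the indicator vectors of $\{(t,0,0):t\in T\}$ and $\{(t,0,t^{28}):t\in T\}$. Both have norm $8$. Any point in the orbit of $x$ agrees with $x'$ in at most $28$ frames, so the orbits are at distance at least $\sqrt{72}>8$. But $x'$ is a frame shift of $x$. No hardwired discriminator of width below $2^{48}$ can tell them apart.

## 7 Conclusion and future work

Invariant test functions suffice to compare invariant distributions, but equivariant layers of subexponential width do not. The loss can be a constant fraction of the norm of the data, and it can affect both players of a GAN. No such separation is possible in the other direction for ReLU layers, since a hardwired ReLU network is an ordinary network of the same width and depth.

Our upper bounds concern the existence of discriminators and the statistical risk. We do not show that gradient descent finds them, and we have not optimized the constants, which are small. It remains open which groups admit a complete equivariant discriminator of polynomial width. It is also open whether the exponent $1/17$ can be raised towards $1/2$, the limit imposed by the dimensions of irreducible representations.

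## 8 Proofs of results related to Theorem 1

### 8.1 Proof of Lemma 1

By (3), the elements $\sigma_{0,b,c}$ form an elementary abelian 2-group. The elements $\sigma_{a,0,0}$ represent its $|L_{2g}|=q^{g+1}$ cosets. Commuting orthogonal involutions have a common real eigenvector, so choose one, $e\in U$. The vectors $e_a=\sigma_{a,0,0}e$ span an invariant subspace. Hence $\dim U\le q^{g+1}$.

Each $\tau_c$ is central and squares to the identity. It therefore acts on $U$ by a sign $\chi(c)$, and $\chi(c+c')=\chi(c)\chi(c')$. Write $\sigma_{0,b,0}e=\omega(b)e$. Equation (3) gives $\sigma_{0,b,0}\sigma_{a,0,0}=\tau_{ab}\,\sigma_{a,0,0}\sigma_{0,b,0}$, so
$$
\sigma_{0,b,0}\,e_a=\chi(ab)\,\omega(b)\,e_a\qquad(b\in L_{8g}).
$$

Eigenvectors with distinct characters are linearly independent. If $\dim U<q^{g+1}$, two different values of $a$ must give the same character. Their difference $a_U\ne0$ satisfies $\chi(a_Ub)=1$ for all $b\in L_{8g}$. By (R1), $L_{8g}\cap a_UR\subset a_UL_{8g}$. ∎

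### 8.2 Proof of Lemma 2

We first note that

$$
L_{8g}+aR=R\qquad\text{for every nonzero }a\in L_{6g}. \tag{5}
$$

Indeed, for $m\ge8g$ the map $L_m\to R/aR$ has kernel $aL_{m-\deg a}$. By (R2), its image has dimension $\deg a$, independently of $m$. These images increase with $m$ and exhaust $R/aR$, so the first is already all of $R/aR$.

Extend $h$ to an element of $R$, using (R3). Call an irreducible representation *small* if its dimension is less than $q^{g+1}$. Fix one $a_U$ from Lemma 1 for each isomorphism class of small representations. By (5), some $c\in L_{8g}$ satisfies $c\equiv h\pmod{a_U}$. Let $\varepsilon(U)$ be the sign by which $\tau_c$ acts on $U$. By Lemma 1, this sign does not depend on the choice of $c$.

On each feature space of the network, let $J$ multiply the $U$-isotypic component by $\varepsilon(U)$. This is an orthogonal map.

**Step 1: every layer commutes with $J$.** Equivariant linear maps preserve isotypic components. Biases are invariant vectors, and $J$ fixes them. This settles affine layers.

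Let $B$ be an equivariant bilinear map. By linearity, we may restrict its arguments to isotypic components of types $U_1,U_2$ and project its output to a component of type $U_3$. By (5), there is $c\in L_{8g}$ with
$$c\equiv h\pmod{a_{U_1}a_{U_2}a_{U_3}}.$$
The single group element $\tau_c$ then acts as $J$ on all three components. Equivariance under $\tau_c$ gives $B(Jy,Jy')=JB(y,y')$.

Consider a pointwise layer over $\Lambda$. The pointwise product on $\mathbb R^\Lambda$ is bilinear and equivariant, so $J$ is an automorphism of the algebra $\mathbb R^\Lambda$. It permutes the minimal idempotents, and is therefore a permutation of $\Lambda$. It acts by the same permutation on every channel, so it commutes with the layer.

**Step 2: $J=\tau_h$ on the data space.** Frame $t$ spans a representation of dimension $q^2<q^{g+1}$. Consider its $U$-isotypic component. Since $\dim L_{2g}\ge2$, some nonzero $a_t\in L_{2g}$ vanishes at $t$. Choose $c\in L_{8g}$ with $c\equiv h\pmod{a_Ua_t}$. Then $\tau_c=J$ on this component. Also $c(t)=h(t)$, so $\tau_c=\tau_h$ on the whole frame.

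**Step 3: noise.** The map $J$ preserves the joint law of the noise inputs $\xi$, because it is orthogonal and acts on permutation representations by permutations. For a discriminator, Steps 1 and 2 give $\phi(\tau_hx,J\xi)=\phi(x,\xi)$. For a generator, they give $\phi(J\xi)=\tau_h\phi(\xi)$. Both claims follow. ∎

### 8.3 Proof of Lemma 3

Clipping the coordinates to $[0,1]$ does not change $\overline F$. Clip them, and sort them with min and max gates:
$$1=x_{(0)}\ge x_{(1)}\ge\dots\ge x_{(s)}\ge x_{(s+1)}=0.$$
Let $y^i$ indicate the $i$ largest coordinates, and put $\delta_i=x_{(i)}-x_{(i+1)}$. Then

$$
\overline F(x)=\sum_{i=0}^s\delta_iF(y^i). \tag{6}
$$

The scaled bits can be computed by a ReLU network, since
$$\delta_iy^i_p=\min(x_p,x_{(i)})-\min(x_p,x_{(i+1)}).$$
Run the circuit on values in $\{0,\delta_i\}$, using $\min$ for AND and $z\mapsto\delta_i-z$ for NOT. A fixed linear combination of its outputs equals $\delta_iF(y^i)$, also when $\delta_i=0$. Summing over $i$ gives an ordinary network of polynomial size.

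Thus $\overline F$ is continuous and piecewise linear. By (6), on each linear piece its nonzero partial derivatives are differences $F(y^i)-F(y^{i-1})$ for distinct $i$. Each has absolute value at most $\ell$. Under the last hypothesis of the lemma, they vanish for $i>K$. Both Lipschitz bounds follow. ∎

### 8.4 Proof of Lemma 4

Consider the following space of $\mathbb F$-valued functions on $\Omega$:
$$
\mathcal V=\{p_0(t)+p_1(t)u+p_2(t)v:\ p_0\in L_{12g},\ p_1\in L_{10g},\ p_2\in L_{2g}\}.
$$
Composition with $\sigma_{a,b,c}$ replaces $(p_0,p_1,p_2)$ by $(p_0+p_1a+p_2c,\ p_1+p_2b,\ p_2)$. So $\mathcal V$ is $\Sigma$-invariant.

For $Q\subset\Omega$, let $r(Q)$ be the dimension of the restriction of $\mathcal V$ to $Q$. This function is invariant, and adding a point changes it by at most one. Gaussian elimination on a fixed matrix computes it with a circuit of size $d^{O(1)}$.

For a pixel position $p\in\mathbb F^2$, define
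$$
\pi(x)_{t,p}=\Big(x_{t,p}-\max_{p'\ne p}x_{t,p'}\Big)_+,\qquad f(x)=\frac{\overline r(\pi(x))}{\sqrt{2N}}.
$$
The map $\pi$ is equivariant, so $f$ is invariant. It is bounded, and Lemma 3 gives the size bound.

On each linear piece, $\pi(x)$ has one nonzero coordinate per frame, and that coordinate is a difference of two entries of the frame. Hence $\|\pi(x)-\pi(x')\|_1\le\sqrt{2N}\,\|x-x'\|_2$. By Lemma 3, $f$ is 1-Lipschitz.

Fix $x$ and $\theta\in(0,1)$, and let $T_\theta=\{t:m_t>\theta\}$. The coordinates of $\pi(x^\flat)$ and of $\pi(\tau_hx)$ that exceed $\theta$ form the sets
$$
Q^\flat=\{(t,u_t,0):t\in T_\theta\},\qquad Q^h=\{(t,u_t,v_t'):t\in T_\theta\},
$$
where the $v'_t=v_t+h(t)$ are independent and uniform. Let
$$\mathcal E=\big\{(p_0(t)+p_1(t)u_t)_{t\in T_\theta}:\ p_0\in L_{12g},\ p_1\in L_{10g}\big\}.$$
Then $r(Q^\flat)=\dim\mathcal E$ and $r(Q^h)=\dim(\mathcal E+L_{2g}v')$, with products taken coordinatewise. The difference $r(Q^h)-r(Q^\flat)$ is nonnegative. It equals $g+1$ unless $p_2v'\in\mathcal E$ for some nonzero $p_2\in L_{2g}$.

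Suppose $\theta<\operatorname{mar}(x)$, so that $|T_\theta|\ge30g$. By (R1), a nonzero $p_2$ is nonzero at $28g$ or more points of $T_\theta$. So $p_2v'$ equals a given vector with probability at most $q^{-28g}$. There are at most $q^{g+1}$ choices of $p_2$, and $|\mathcal E|\le q^{20g+2}$. The exceptional event therefore has probability at most $q^{3-7g}\le1/2$, and the expected difference of ranks is at least $g/2$.

Integrating over $\theta$ gives
$$
\mathbb E_hf(\tau_hx)-f(x^\flat)\ge\frac{g\operatorname{mar}(x)}{2\sqrt{2N}}=\frac{\sqrt N\operatorname{mar}(x)}{120\sqrt2}\ge\frac{\sqrt d}{170\,q}\operatorname{mar}(x).\qquad∎
$$

### 8.5 Proof of Corollary 1

For statement 1, couple samples $x_i\sim\lambda$ with samples $\sigma_ix_i^\flat\sim\lambda^\flat$. By Lemma 2, every permitted discriminator takes the same value on the two members of each pair. So $\widehat\nu$ has the same law at $\theta=0$ and at $\theta=1$. By the triangle inequality, the two risks sum to at least $\mathcal W_1(\lambda,\lambda^\flat)\ge\kappa\sqrt d$.

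For statement 2, note that $\mathcal D=-\mathcal D$ contains $f$, and that the cube has diameter $\sqrt d$. Therefore
$$
\mathcal W_1(\mu_{\widehat\theta},\mu_\theta)\le\sqrt d\,|\widehat\theta-\theta|\le\kappa^{-1}d_{\mathcal D}(\mu_{\widehat\theta},\mu_\theta)\le2\kappa^{-1}d_{\mathcal D}(S^\Sigma[\widehat\mu_n],\mu_\theta).
$$
For each $\sigma$, the measure $\sigma_\sharp\widehat\mu_n$ has the same law as $\widehat\mu_n$. By convexity, the last distance has expectation at most $\mathbb E\,d_{\mathcal D}(\widehat\mu_n,\mu_\theta)$.

We may normalize each $\phi\in\mathcal D$ by $\phi(0)=0$, so that $|\phi|\le\sqrt d$ on the cube. A ReLU architecture with $P$ weights has pseudo-dimension $O(P^2\log P)$ [4]. The standard entropy bound for classes of finite pseudo-dimension gives
$$\mathbb E\,d_{\mathcal D}(\widehat\mu_n,\mu_\theta)\le C\sqrt{dP^2\log P/n}.$$
Since $P=d^{O(1)}$, the claim follows. ∎

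## 9 Proofs of results related to Theorem 2

### 9.1 Proof of Lemma 6

Let $\mathcal S=\{A^\top y:|y|\le\alpha M/2\}$. For $s=A^\top y$ with $|y|\le\alpha M/2$, put
$$\varepsilon(s)=(-1)^{\beta^*\cdot y}.$$
By (C2), two choices of $y$ differ by an element of $\operatorname{im}H^\top$. This space is orthogonal to $\beta^*$, so $\varepsilon$ is well defined.

We claim that if $s',s''\in\mathcal S$ and $|s'+s''|\le\alpha M/(2w)$, then

$$
s'+s''\in\mathcal S\quad\text{and}\quad\varepsilon(s'+s'')=\varepsilon(s')\varepsilon(s''). \tag{7}
$$

Let $y',y''$ represent $s',s''$. Then $|y'+y''|\le\alpha M$. By (C2), $y'+y''$ is congruent modulo $\operatorname{im}H^\top$ to a vector $y$ with $|y|\le w|s'+s''|\le\alpha M/2$. Since $A^\top H^\top=0$ and $H\beta^*=0$, this $y$ proves (7).

Write $Y(x)_s$ for the charge-$s$ component of a feature $Y$ on input $x$. We show by induction that every feature has the following property:

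$$
Y(x_{\beta^*})_s=\varepsilon(s)\,Y(x_0)_s\ \text{ for }s\in\mathcal S,\qquad Y(x_{\beta^*})_s=Y(x_0)_s=0\ \text{ for }s\notin\mathcal S. \tag{8}
$$

The input has this property by (4), taking $y$ to be zero or a unit vector. Affine layers preserve it, since linear maps preserve charges and biases have charge $0$.

For a bilinear layer,
$$B(Y',Y'')_s=\sum_{s'+s''=s}B(Y'_{s'},Y''_{s''}).$$
If $|s|>\alpha M/(2w)$, this component vanishes on both inputs by hypothesis. Otherwise only terms with $s',s''\in\mathcal S$ can be nonzero, and (7) gives (8).

A pointwise layer evaluates $\psi$ at finitely many vectors on our two inputs. Replace $\psi$ by a polynomial that agrees with it at these vectors. The layer then becomes a composition of affine maps and pointwise products on copies of $\mathbb R^\Lambda$. These spaces contain no new charges, so the previous cases apply.

The output has charge $0$, and $\varepsilon(0)=1$. ∎

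### 9.2 Proof of Lemma 7

Define
$$
F_0(\beta)=\begin{cases}(\ell_0-|H\beta|)_+&\text{if }\operatorname{dist}(\beta,\operatorname{im}A)\le\alpha M,\\0&\text{otherwise.}\end{cases}
$$
Clearly $F_0=\ell_0$ on $\operatorname{im}A$. If $F_0(\beta)>0$, then (C3) gives

$$
\operatorname{dist}(\beta,\operatorname{im}A)\le w|H\beta|\le\alpha M-1. \tag{9}
$$

In that case every neighbor of $\beta$ also falls under the first case of the definition. Flipping a bit changes $|H\beta|$ by at most $w$, so it changes $F_0$ by at most $w$.

On $\beta^*+\operatorname{im}A$ we have $H\beta=0$. A positive value there would force $\beta\in\operatorname{im}A$ by (9), which is false.

To compute $F_0$, return $0$ if $|H\beta|\ge\ell_0$. Otherwise run the decoder on $H\beta$, stopping it at its polynomial time bound. Check whether its output $e'$ satisfies $|e'|\le\alpha M$ and $\beta+e'\in\operatorname{im}A$. By (C3), this check succeeds exactly when the first case of the definition applies. ∎

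### 9.3 Theorem 2 for graphs

**Construction.** Let $I_j$ be the support of row $j$ of $A$. The graph has the following vertices and edges.

- For each column $i$, there are vertices $(i,0)$ and $(i,1)$, and two isolated vertices.
- For each row $j$ and each $p\in\mathbb F_2^{I_j}$, there is a vertex $(j,p)$, joined to $(i,p_i)$ for all $i\in I_j$.

The degree is bounded, and there are $k=\Theta(M)$ vertices.

There is one color for each column and one for each row. Both vertices $(i,\cdot)$ have color $i$. In $x_\beta$, the vertex $(j,p)$ has color $j$ if $\sum_ip_i=\beta_j$. All other vertices are uncolored. The feature vector of a vertex is the indicator of its color. The binary array $x_\beta$ has $O(M)$ ones.

Let $\zeta_i$ swap $(i,0)$ with $(i,1)$, and flip $p_i$ in every $(j,p)$ with $i\in I_j$. If this permutation is odd, let $\zeta_i$ also swap the two isolated vertices belonging to $i$. The $\zeta_i$ are commuting even involutions that preserve the edges and the column colors. The color-$j$ entry at $(j,p)$ is $\tfrac12\big(1+(-1)^{\beta_j+\sum_ip_i}\big)$, so $x_\beta$ has the form (4).

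Let $\nu_0$ and $\nu_1$ be uniform on the orbits of $x_0$ and $x_{\beta^*}$.

**Statement 1.** Suppose an irreducible representation $U$ of $S_k$ contains a nonzero vector of charge $s$. The support of each $\zeta_i$ meets at most $w^2$ supports, counting itself. So there is a set $I\subset\{i:s_i=1\}$ with $|I|\ge|s|/w^2$ whose involutions have disjoint supports.

Restrict $U$ to the product of the symmetric groups on these supports. Our vector has a nonzero projection to some irreducible summand $\bigotimes_{i\in I}U_i$, and there each $\zeta_i$ with $i\in I$ acts nontrivially. Even permutations act trivially in dimension one, so $\dim U_i\ge2$. Hence $\dim U\ge2^{|s|/w^2}$. Lemma 6 therefore applies whenever the bandwidth is at most $2^{\alpha M/(2w^3)}$.

**Statement 2.** Let $y=(E,X)$ be any binary adjacency matrix and feature matrix. Assign to each vertex the first color marked in its row of $X$, if there is one. Let $v_i$ and $v_j$ be the first vertices assigned the colors $i$ and $j$. Put
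$$\Phi(y)_j=\sum_{i\in I_j}\big(1+E_{v_j,v_i}\big)\bmod2,$$
or $\Phi(y)_j=0$ if one of these vertices does not exist.

Flipping an entry of $E$ changes at most one coordinate of $\Phi$. Flipping an entry of $X$ changes the first vertex of at most two colors, and so changes at most $2w$ coordinates of $\Phi$.

On any relabeling of $x_\beta$, the selected vertices are $v_i=(i,z_i)$ for some $z$, and $v_j=(j,p)$ with $\sum_ip_i=\beta_j$. Then $1+E_{v_j,v_i}=p_i+z_i$ modulo $2$. Hence $\Phi=\beta+Az$.

Let $K=|x_0|$, so that $M\le K=O(M)$, and define
$$F(y)=\min\{F_0(\Phi(y)),\ (2K-|y|)_+\}.$$
By Lemma 7, $F$ equals $\ell_0$ on the first orbit and $0$ on the second, and flipping a bit changes it by at most $2w^2$. It vanishes when $|y|\ge2K$. Moreover $\overline F=F$ on binary inputs. By Lemma 3, the function $f=\overline F/(2w^2\sqrt{2K})$ is an ordinary 1-Lipschitz network of polynomial size. Its gap is $\ell_0/(2w^2\sqrt{2K})\ge\kappa\sqrt k$. ∎

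### 9.4 Theorem 2 for local rotations

**Construction.** The sites are the $k=wM$ columns of $A$. The point $x_\beta$ consists of the tensor $e_3\otimes e_3$ at each site, and the tensor $(-1)^{\beta_j}\bigotimes_{i\in I_j}e_3$ for each row $j$. The data dimension is $O(k)$, and $\|x_\beta\|_2^2=k+M$.

Let $\zeta_i$ act as $\operatorname{diag}(1,-1,-1)$ at site $i$ and trivially elsewhere. Then $x_\beta$ has the form (4). Let $\nu_0$ and $\nu_1$ be the invariant probability measures on the orbits of $x_0$ and $x_{\beta^*}$.

**Statement 1.** An irreducible representation of $SO(3)^k$ is a tensor product of irreducible representations, one for each site. If it contains charge $s$, then the factors with $s_i=1$ are nontrivial, so its dimension is at least $3^{|s|}$. Lemma 6 applies whenever the bandwidth is at most $3^{\alpha M/(2w)}$.

**Statement 2.** Let $\mathcal L(x)$ list the number $6z-1$ for each diagonal entry $z$ of a site tensor, and the number $-6^wz$ for each entry $z$ of a row tensor. This is an affine map with Lipschitz constant at most $6^w$.

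Given a binary vector $y$ indexed by this list, let $c_i\in\{1,2,3\}$ be the first marked diagonal position at site $i$, or $1$ if none is marked. Let $\Phi(y)_j$ be the bit at position $(c_i)_{i\in I_j}$ of row tensor $j$. Flipping one bit of $y$ changes at most $w$ coordinates of $\Phi$.

A point $x$ in the orbit of $x_\beta$ has tensors $u_i\otimes u_i$ and $(-1)^{\beta_j}\bigotimes_{i\in I_j}u_i$, for some unit vectors $u_i$. Fix $\theta\in(0,1)$ and take $y=\mathbf 1[\mathcal L(x)>\theta]$. Some coordinate of $u_i$ has square at least $1/3$, so every site has a marked position. The selected one satisfies $|u_{i,c_i}|>6^{-1/2}$.

The selected entry of each row tensor thus has absolute value at least $6^{-w/2}$. It is marked exactly when it is negative. Hence $\Phi(y)=\beta+Az$, where $(-1)^{z_i}$ is the sign of $u_{i,c_i}$.

By Lemma 7, the function $\overline{F_0\circ\Phi}\circ\mathcal L$ equals $\ell_0$ on the first orbit and $0$ on the second. By Lemma 3, it is an ordinary network of polynomial size. Its Lipschitz constant is $O(\sqrt k)$, because the list has $O(k)$ entries. Dividing by this constant gives the required $f$. ∎
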